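# Training Set Bounds with Test Set Accuracy for the Kernelized Spatial Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

The kernelized spatial depth (KSD) detector of Chen, Dang, Peng, and Bart flags observations whose depth falls below a threshold. Their training set bound on the false alarm probability has an error of order $1/(b\sqrt\ell)$, where $\ell$ is the sample size and $b$ is a margin added to the threshold. The sharpest stability inequalities reduce this to $1/(\ell b)+1/\sqrt\ell$. In this article, we remove the factor $1/b$. We construct a *corrected false alarm rate* from the training sample alone and prove that, up to logarithmic factors, it bounds the false alarm probability with error $1/\sqrt\ell$. The bound holds for every kernel and distribution, and for all thresholds simultaneously. For thresholds bounded away from 1, it is tight up to a threshold shift of order $1/\ell$, again up to logarithms. No statistic has an error of smaller order than $1/\sqrt\ell$. The correction is necessary, because the ordinary false alarm rate can be too small by order $(\ell^2b)^{-1/3}$.

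**Index Terms**

Outlier detection, spatial depth, kernel method, false alarm probability, algorithmic stability, leave-one-out estimation.

## I. INTRODUCTION

An outlier detector is usually tuned by limiting its *false alarm probability* (FAP), the chance that it rejects a new normal observation. The FAP is unknown and has to be bounded from data.

Chen et al. [1] gave two bounds for the detector based on KSD, their kernel version of the spatial depth [2], [3]. Their *test set bound* has error $O(1/\sqrt\ell)$ when a fixed fraction of the data is withheld from the detector. Their *training set bound* [1, Theorem 1] lets the detector use all the data. However, it moves the threshold by a margin $b$, and it is informative only when $b$ exceeds $1/\sqrt\ell$. We ask whether the accuracy of the first bound is available in the setting of the second. The closest earlier work falls into two groups.

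### A. Bounds Based on Stability

The proof in [1] rests on the fact that one observation changes the depth by $O(1/\ell)$. This is uniform stability in the sense of Bousquet and Elisseeff [4]. Feldman and Vondrák [5] and Bousquet et al. [6] sharpened the general theory. Nguyen-Cung and Nguyen [7] removed the last logarithm of the sample size, and their inequality is optimal over all uniformly stable algorithms [8], [9]. It yields the best training set bound for KSD known to us, with error of order $1/(\ell b)+1/\sqrt\ell$. Liang and Barber [10] used stability to obtain related guarantees for conformal prediction. For depth itself, Sguera et al. [11] extended the test set bound to functional data.

### B. Corrected Error Estimates

Devroye and Wagner [12] analyzed leave-one-out estimates for rules that threshold a sum of kernel values. In special models one can do better than leaving one out. Acharya et al. [13] improved the Good–Turing estimator for discrete distributions by combining neighboring counts. Efron [14] and Gupta et al. [15] corrected in-sample performance using the influence of each observation on its own fit. Our correction is related in spirit, but it requires neither discrete data nor a noise model.

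### C. An Overview of the Proposed Approach

We estimate the characteristic function of the depth, one frequency at a time. The contribution of an observation to its own depth is replaced by a regression prediction whose complexity depends on the frequency. This leads to three results.

- A bound with no factor $1/b$. Its error is $1/\sqrt\ell$ up to logarithms, and the threshold may be chosen after seeing the data.
- Lower bounds. The exponent $1/2$ is optimal, and the empirical term used in [1] cannot attain it at small margins.
- An explicit algorithm. Its cost has the same order as evaluating the depth directly at every training observation.

### D. Outline of the Paper

Section II reviews KSD and the existing bounds. Section III defines the corrected rate, and Section IV states the theorems. Section V describes the computation, Section VI compares the bounds, and Section VII concludes. Proofs are in the Appendix.

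## II. SPATIAL DEPTH AND FALSE ALARMS

### A. The Existing Training Set Bounds

Let $\kappa$ be a positive definite kernel on $\mathbb R^n$ with a measurable feature map $\phi$ into a separable real Hilbert space. Put $S(f)=f/\|f\|$ for $f\ne0$, $S(0)=0$, and $s(z,x)=S(\phi(x)-\phi(z))$. Let $\mathcal X=(x_1,\dots,x_\ell)$ be an i.i.d. sample from $F$. The KSD of a new observation $z$ is
$$D(z)=1-\|\bar s(z)\|,\qquad \bar s(z)=\frac1\ell\sum_{j=1}^\ell s(z,x_j).$$
The training observation $x_j$ receives the leave-one-out depth $D_j=1-\frac{\ell}{\ell-1}\|\bar s(x_j)\|$. These are the definitions of [1], with tied observations counted separately. The FAP and the false alarm rate at threshold $t$ are
$$P_{FA}(t)=F\{z:D(z)\le t\},\qquad \hat P_{FA}(t)=\frac1\ell\,|\{j:D_j\le t\}|.$$
Both depend on $\mathcal X$.

The soft detector of [1] is the average of $\mathbf 1\{D\le u\}$ over $u\in[t,t+b]$. Theorem 1 of [1] therefore says that, for fixed $t$ and $b$, with probability at least $1-\delta$,
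$$\frac1b\int_t^{t+b}P_{FA}(u)\,du\le\frac1b\int_t^{t+b}\hat P_{FA}(u)\,du+\frac2{\ell b}+\Big(1+\frac4b\Big)\sqrt{\frac{\ln(2/\delta)}{2\ell}}.\tag{1}$$
The soft detector is $2/(\ell b)$-uniformly stable, so [7, Corollary 1] improves the error in (1) to
$$O\Big(\frac{\ln(e/\delta)}{\ell b}+\sqrt{\frac{\ln(e/\delta)}{\ell}}\Big).\tag{2}$$

### B. Why a Correction Is Needed

Let $F$ be uniform on $J$ equidistant points. Points that occur more often in the sample are deeper, so a middle threshold flags the underrepresented points. Their true mass exceeds their empirical mass by about $\sqrt{J/\ell}$. Raising the threshold by $b$ helps only if some count lies within about $\ell b$ of the cutoff. When $J$ is a small multiple of $(\ell b^2)^{-1/3}$, there is usually no such count. Theorem 2 makes this example precise.

## III. THE CORRECTED FALSE ALARM RATE

Fix $\ell\ge4$ and $\delta\in(0,1)$, and set
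$$L=\ln\frac\ell\delta,\quad m=\Big\lfloor\frac\ell4\Big\rfloor,\quad p=2\lceil2L\rceil,\quad \Lambda=900L^2,\quad N=\Big\lfloor\frac\ell{2p}\Big\rfloor,\quad \nu=6\sqrt{\frac Lm}.$$
Name the first $3m$ observations $u_1,\dots,u_m$, $v_1,\dots,v_m$, and $y_1,\dots,y_m$, and call the remaining block $\mathcal A$. The blocks serve only to compute the bound. The detector still uses all $\ell$ observations.

### A. Linearizing the Depth

Let $\hat\mu(z)$ be the average of $s(z,x)$ over $x\in\mathcal A$. Define
$$\tilde D(z)=1-\langle S(\hat\mu(z)),\bar s(z)\rangle,\qquad h(z,x)=\tfrac12\langle S(\hat\mu(z)),\hat\mu(z)-s(z,x)\rangle .$$
Then $D\le\tilde D\le2$, $|h|\le1$, and
$$\frac\ell2\tilde D(z)=A(z)+\sum_{j=1}^mh(z,y_j),\tag{3}$$
where the function $A$ does not depend on $y_1,\dots,y_m$.

### B. Predicting the Self-Contribution

For $0\le r,j\le m$, let $f_r(x)=(h(u_1,x),\dots,h(u_r,x))^T$. Let $\theta_{r,j}(z)$ minimize
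$$\|\theta\|^2+\sum_{i=1}^j\big(h(z,v_i)-\theta^Tf_r(v_i)\big)^2,\qquad\theta\in\mathbb R^r.\tag{4}$$
Put $h_{r,j}(z,x)=\theta_{r,j}(z)^Tf_r(x)$, with $h_{0,j}=0$. This is a regularized approximation to $h$ of Nyström type [16]. Write $\tau_r(z)$ for the minimum of (4) when $j=m$.

Let $K=\lfloor\log_2m\rfloor$ and $r_k=2^k-1$. The *level* of $z$ at frequency $\omega>0$ is the least $k\in\{0,\dots,K\}$ with $\omega^2\tau_{r_k}(z)\le\Lambda$. For this $k$, define
$$M_\omega(z)=\frac1m\sum_{j=0}^{m-1}\exp\big(\mathrm i\omega\,h_{r_k,j}(z,z)\big).\tag{5}$$
If no such $k$ exists, the level is $K+1$ and $M_\omega(z)=1$.

### C. Fourier Inversion

For $1\le q\le N$ and $\omega=2q/\ell$, we estimate $\chi_q=\int e^{\mathrm iq\tilde D}dF$ by
$$\hat\chi_q=\frac1m\sum_{j=1}^mM_\omega(y_j)\exp\big(\mathrm iq\tilde D(y_j)-\mathrm i\omega h(y_j,y_j)\big).\tag{6}$$
For $t\in[0,1]$, put
$$\beta=\frac{2L}N,\qquad\gamma_t=\frac{6\nu^2}{1-t+\nu},\qquad b_t=2\beta+\gamma_t.$$
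The *corrected false alarm rate* $\tilde P_{FA}(t)$ is the number
$$\frac12+\frac2\pi\sum_{q\le N,\ q\text{ odd}}\frac{e^{-Lq^2/N^2}}q\,\operatorname{Im}\Big[e^{\mathrm iq(t+\beta+\gamma_t)}\,\overline{\hat\chi_q}\Big],\tag{7}$$
clipped to $[0,1]$. If $N=0$ or $t>1$, set $\tilde P_{FA}(t)=b_t=1$.

## IV. BOUNDS ON THE FALSE ALARM PROBABILITY

### A. One-Class Learning Problem

Here $F$ is the distribution of the normal observations.

**Theorem 1:** *There is an absolute constant $C$ with the following property. For every $\kappa$, $F$, $\ell\ge4$, and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$P_{FA}(t)-\varepsilon\ \le\ \tilde P_{FA}(t)\ \le\ P_{FA}(t+b_t)+\varepsilon\qquad\text{for all }t\in[0,1],\tag{8}$$
*where*
$$\varepsilon=\frac{CL^3(\ln\ell)^4}{\sqrt\ell},\qquad b_t\le C\Big(\frac{L^2}\ell+\frac L{\ell(1-t)+\sqrt{\ell L}}\Big).$$

The left inequality bounds the FAP of the hard detector, which is the case $b=0$ excluded from (1). Averaging it gives, on the same event and for all $t\ge0$ and $b>0$,
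$$\frac1b\int_t^{t+b}P_{FA}(u)\,du\le\frac1b\int_t^{t+b}\tilde P_{FA}(u)\,du+\varepsilon .$$
This has the form of (1), with an error that does not depend on $b$.

The right inequality shows that the gain is not bought by inflating the empirical term. Suppose the desired FAP is $\alpha_{FA}$, and accept any threshold with $\tilde P_{FA}(t)+\varepsilon\le\alpha_{FA}$. On the event (8), every accepted threshold meets the target, and every $t$ with $P_{FA}(t+b_t)\le\alpha_{FA}-2\varepsilon$ is accepted. For $t\le1-1/L$ we have $b_t=O(L^2/\ell)$, which is within logarithmic factors of the influence of a single observation.

**Theorem 2:** *There is an absolute constant $c>0$ such that the following hold for $\ell\ge1/c$, for the linear kernel and for every isotropic Gaussian kernel.*

*(a) If $1/\ell\le b\le c/\sqrt\ell$, there are a dimension $n$, a distribution $F$, and a fixed $t$ such that, with probability at least $1/2$,*
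$$P_{FA}(t)\ge\hat P_{FA}(t+b)+c(\ell^2b)^{-1/3}.$$

*(b) For every statistic, there is a two-point distribution $F$ under which, with probability at least $1/4$, the statistic lies outside*
$$\big[P_{FA}(1/2)-c/\sqrt\ell,\ \ P_{FA}(5/8)+c/\sqrt\ell\,\big].$$

By part (a), no refinement of the error term in (1) can match Theorem 1 at small margins. By part (b), $\varepsilon$ is optimal up to logarithms, even if a constant threshold shift is allowed.

### B. Missing Label Problem

Suppose that $F=(1-\alpha)F_{good}+\alpha F_{outlier}$ with $\alpha\le\alpha_0<1$. As in [1, Theorem 3], we use $F_{good}\le F/(1-\alpha_0)$. On the event (8),
$$F_{good}\{z:D(z)\le t\}\le\frac{\tilde P_{FA}(t)+\varepsilon}{1-\alpha_0}\qquad\text{for all }t\in[0,1].$$

## V. AN ALGORITHMIC VIEW

**Algorithm 1:** Computing the Corrected Rate

1. From the Gram matrix, compute $h(z,x)$ and $\tilde D(z)$ for all sample points $z,x$.
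2. For each $k\le K$, solve (4) with $r=r_k$ for all $z\in\{y_1,\dots,y_m\}$, increasing $j$ by rank-one updates.
3. For each odd $q\le N$, find the levels and evaluate (5) and (6).
4. Output (7), clipped to $[0,1]$, at the desired thresholds.

Step 1 costs $O(\ell^2)$ operations for each $z$. Step 2 costs $O(m^2r_k)$ for each $k\ge1$, and Step 3 costs $O(Nm^2)$. The total is $O(\ell^3)$, plus $O(N)$ per threshold. Computing $\hat P_{FA}$ with the algorithm of [1] also takes $O(\ell^3)$ operations.

## VI. A COMPARISON OF TRAINING SET BOUNDS

Each bound estimates a quantity lying between $P_{FA}(t)$ and $P_{FA}(t+b)$ and then adds an error term. Table I lists these terms for fixed $t<1$, fixed $\delta$, and $b_t\le b\lesssim\ell^{-1/2}$. Constants and logarithms are omitted.

**TABLE I.** Error as a function of the margin.

| Bound | General $b$ | $b=\ell^{-3/4}$ | $b\approx\ell^{-1}$ |
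|---|---|---|---|
| Chen et al., inequality (1) | $1/(b\sqrt\ell)$ | vacuous | vacuous |
| Optimal stability bound (2) | $1/(\ell b)$ | $\ell^{-1/4}$ | $1$ |
| Lower limit for the uncorrected rate | $(\ell^2b)^{-1/3}$ | $\ell^{-5/12}$ | $\ell^{-1/3}$ |
| Theorem 1 | $\ell^{-1/2}$ | $\ell^{-1/2}$ | $\ell^{-1/2}$ |

For $b\ge\ell^{-1/2}$, the bound (2) already has the optimal exponent and carries fewer logarithms.

## VII. CONCLUSIONS AND FUTURE WORK

The FAP of a KSD detector can be bounded from its own training sample at the test set rate, up to logarithms, with a margin of nearly $1/\ell$. The result has some limitations.

- The constants and logarithmic powers are large and have not been optimized. The gain is one of rates, and we report no experiments.
- The kernel is fixed in advance, as in (1). A data-driven choice from a fixed finite list is covered by a union bound.
- The margin $b_t$ grows to order $\sqrt{L/\ell}$ as $t$ approaches 1.

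We do not know whether a bound of the form (8) is possible with $b_t=0$. Since Lemma 4 below applies to general bounded additive scores, the method may also be useful for other depths.

## APPENDIX

Throughout, $\zeta=e^{-4L}$, $x\wedge y=\min(x,y)$, and constants in $O(\cdot)$ are absolute. Note that $L\ge1$ and $4L\le p\le6L$.

We use McDiarmid's inequality [17]. If changing one of $j$ independent inputs changes a function by at most $d$, then the function exceeds its mean by $x$ or more with probability at most $\exp(-2x^2/(jd^2))$.

The first lemma collects known facts. Part (b) is the usual tool for converting online bounds to batch bounds, as in [18]. The identity in (c) appears in [19], and the last inequality in (c) is the elliptical potential bound [20].

**Lemma 1:**

*(a) The mean of $j$ i.i.d. vectors in the unit ball of a Hilbert space is within $4\sqrt{L/j}$ of its expectation, except with probability $\zeta$.*

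*(b) If $Z_1,\dots,Z_m\in[0,1]$ are adapted to $(\mathcal F_j)$, then $\sum_j\mathbb E[Z_j\mid\mathcal F_{j-1}]\le2\sum_jZ_j+8L$, except with probability $\zeta$.*

*(c) Let $g_1,\dots,g_m\in[-1,1]^r$ and $w_1,\dots,w_m\in\mathbb R$. Let $\theta_j$ minimize $H_j(\theta)=\|\theta\|^2+\sum_{i\le j}(w_i-\theta^Tg_i)^2$. Put $V_j=I+\sum_{i\le j}g_ig_i^T$ and $\lambda_j(g)=g^TV_j^{-1}g$. Then $(\theta_j^Tg)^2\le\lambda_j(g)\sum_iw_i^2$ for all $g$, and*
$$\sum_{j=0}^{m-1}\frac{(w_{j+1}-\theta_j^Tg_{j+1})^2}{1+\lambda_j(g_{j+1})}=\min H_m,\qquad\sum_{j=0}^{m-1}1\wedge\lambda_j(g_{j+1})\le2r\ln(1+m).$$

*Proof:* (a) The distance has mean at most $1/\sqrt j$. Apply McDiarmid's inequality with $d=2/j$, and use $1+\sqrt{8L}\le4\sqrt L$.

(b) Since $e^{-x}\le1-x/2$ on $[0,1]$, the variable $\exp\sum_j(\frac12\mathbb E[Z_j\mid\mathcal F_{j-1}]-Z_j)$ has mean at most 1. Apply Markov's inequality.

(c) We have $\theta_j^Tg=\sum_{i\le j}w_i\,g_i^TV_j^{-1}g$ and $\sum_{i\le j}(g_i^TV_j^{-1}g)^2\le\lambda_j(g)$, so Cauchy–Schwarz gives the first claim. From $H_j(\theta)=\min H_j+(\theta-\theta_j)^TV_j(\theta-\theta_j)$, the $j$th term of the identity equals $\min H_{j+1}-\min H_j$. Finally, $1\wedge\lambda\le2\ln(1+\lambda)$ and $\prod_j(1+\lambda_j(g_{j+1}))=\det V_m\le(1+m)^r$. □

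The next lemma controls moments through elementary symmetric polynomials, an idea used in [21].

**Lemma 2:** *If $Y_1,\dots,Y_m\in[-2,2]$ are exchangeable and $p\le m$ is even, then*
$$\mathbb E\Big(\frac1m\sum_jY_j\Big)^p\le2\,|\mathbb E\,Y_1\cdots Y_p|+(4p/\sqrt m)^p.$$

*Proof:* Let $P_k=\sum_jY_j^k$. Let $\Sigma$ be the sum of $Y_{j_1}\cdots Y_{j_p}$ over ordered tuples of distinct indices. Newton's formula gives
$$\Sigma=\sum_\pi\operatorname{sgn}(\pi)\prod_{\text{cycles }\mathcal C\text{ of }\pi}P_{|\mathcal C|},$$
where $\pi$ ranges over permutations of $\{1,\dots,p\}$. At most $p^k$ permutations move exactly $k$ points, and $|P_k|\le(2\sqrt m)^k$ for $k\ge2$. Hence
$$|\Sigma-P_1^p|\le\sum_{k=2}^p(2p\sqrt m)^k|P_1|^{p-k}\le\tfrac12\max(|P_1|,4p\sqrt m)^p.$$
Thus $P_1^p\le2\Sigma+(4p\sqrt m)^p$. Take expectations and divide by $m^p$. □

**Lemma 3:** *Let $E$ be a measurable set. Suppose that $0\le W\le\eta\sqrt m$ on $E\times E$ and $\int_{E^2}W^2dF^2\le\eta^2$. Then $E$ has a partition into at most $2+\log_2m$ sets $B$, each satisfying*
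$$\int_{B^p}\prod_{a=1}^p\sum_{a'\ne a}W(z_a,z_{a'})\,dF^p\le(2p\eta)^p.\tag{9}$$

*Proof:* For $z\in E$, put $\Phi(z)=\eta^{-2}\int_EW(x,z)^2dF(x)$. Then $\Phi\le m$ and $\int_E\Phi\,dF\le1$. Take $B_0=\{\Phi\le1\}$ and $B_i=\{2^{i-1}<\Phi\le2^i\}$ for $i\ge1$. Since $F(B_i)\le2^{1-i}$, Cauchy–Schwarz gives $\int_{B_i}W(x,z)dF(x)\le2\eta$ for every $z\in B_i$.

Expand the integrand of (9) into at most $p^p$ terms $\prod_aW(z_a,z_{\pi(a)})$, where $\pi$ is a map without fixed points. If an index $a$ is not the image of a remaining index, integrate out $z_a$ at cost $2\eta$. Repeat until only disjoint cycles remain. A cycle of length $k\ge2$ contributes the trace of the $k$th power of an operator with Hilbert–Schmidt norm at most $\eta$. This trace is at most $\eta^k$. □

The following lemma is the main step.

**Lemma 4:** *Let $h$ be any fixed measurable function with $|h|\le1$. Let $G_0$ be a fixed set with $F(G_0)\ge1-1/\ell$ such that $|\int h(z,x)dF(x)|\le2\sqrt{L/m}$ for $z\in G_0$. Let $T(z)=A(z)+\sum_jh(z,y_j)$, where the real function $A$ may depend on the $u$'s and $v$'s. If $p\le m/2$ and $0<\omega\le1/p$, then, except with probability $O(\zeta\ell\ln\ell)$,*
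$$\Big|\frac1m\sum_{j=1}^mM_\omega(y_j)e^{\mathrm i\omega(T(y_j)-h(y_j,y_j))}-\int e^{\mathrm i\omega T}dF\Big|=O\Big(\frac{L^3(\ln\ell)^3}{\sqrt m}\Big).\tag{10}$$

*Proof:* Write $M=M_\omega$. For a complex number $U$, let $U^{[1]}=U$ and $U^{[-1]}=\overline U$.

*Step 1: Regression estimates.* For $k\le K$, let $\lambda_{k,j}(x)$ denote $\lambda_j(f_{r_k}(x))$ in Lemma 1(c) with $g_i=f_{r_k}(v_i)$. Put $R_{k,j}=h-h_{r_k,j}$ and
$$\bar\lambda_k(x)=\frac1m\sum_{j=0}^{m-1}1\wedge\lambda_{k,j}(x),\qquad\Delta_k(z,x)=\frac1m\sum_{j=0}^{m-1}1\wedge\frac{\omega^2R_{k,j}(z,x)^2}{1+\lambda_{k,j}(x)}.$$
Set $\bar\lambda_{K+1}=1$ and $\Delta_{K+1}=0$. Note that $\bar\lambda_0=0$.

Condition on the $u$'s and reveal the $v$'s in order. By Lemma 1(b) and (c), for fixed $z$ and $k\le K$, each of the following fails with probability at most $\zeta$:
$$m\int\bar\lambda_k\,dF\le2^{k+3}L,\tag{11}$$
$$m\int\Delta_k(z,x)\,dF(x)\le2\omega^2\tau_{r_k}(z)+8L.\tag{12}$$
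For (11) we used $4r_k\ln(1+m)+8L\le2^{k+3}L$. Inequality (11) also holds for $k=K+1$, because $m<2^{K+1}$.

Next let $\xi(z)=(h(z,v_j))_{j\le m}\in\mathbb R^m$ and $Q_r=(I+\sum_{i\le r}\xi(u_i)\xi(u_i)^T)^{-1}$. Solving (4) gives $\tau_r(z)=\xi(z)^TQ_r\xi(z)\in[0,m]$. Define
$$\Gamma_r(z,x)=\frac{|\xi(z)^TQ_r\xi(x)|}{\sqrt{(1+\tau_r(z))(1+\tau_r(x))}}\in[0,1].$$
We bound these correlations by a potential argument similar to correlation rounding [22]. The Sherman–Morrison formula gives
$$1+\tau_{r+1}(z)=(1+\tau_r(z))\big(1-\Gamma_r(z,u_{r+1})^2\big).$$
So $\tau_r(z)$ is nonincreasing in $r$, and $\sum_{r<m}\Gamma_r(z,u_{r+1})^2\le\ln(1+m)\le L$. Now condition on the $v$'s and reveal the $u$'s in order. By Lemma 1(b), for fixed $z$, except with probability $\zeta$,
$$\sum_{r=0}^{m-1}\int\Gamma_r(z,x)^2dF(x)\le10L.\tag{13}$$

Let $G$ be the set of $z\in G_0$ that satisfy (13), and also (12) for all $k\le K$. By Fubini's theorem and Markov's inequality, except with probability $O(\zeta\ell\ln\ell)$, we have $F(G)\ge1-2/\ell$ and (11) holds for every $k$.

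*Step 2: Resonant tuples.* For $z_1,\dots,z_p\in G_0$ and $\sigma\in\{\pm1\}^p$, put
$$w(x)=\omega\sum_{a=1}^p\sigma_ah(z_a,x),\qquad w_{-a}(x)=w(x)-\omega\sigma_ah(z_a,x),\qquad\rho=\int e^{\mathrm iw}dF.$$
Call the tuple *resonant* for $\sigma$ if
$$m\int w^2dF\le\Lambda/4\qquad\text{and}\qquad\sum_{j=1}^mw(v_j)^2\le\Lambda/4.$$

We show that the other tuples are negligible. We have $|w|\le1$, and $\cos x\le1-x^2/3$ for $|x|\le2$. For independent $x,x'\sim F$, this gives
$$|\rho|^2=\mathbb E\cos(w(x)-w(x'))\le1-\tfrac23\operatorname{Var}_Fw.$$
Since $m-p\ge m/2$ and $m(\int w\,dF)^2\le4L$,
$$|\rho|^{m-p}\le\exp\Big(L-\frac m6\int w^2dF\Big).$$
If the first resonance condition fails, this is at most $e^{L-\Lambda/24}$. Markov's inequality for $\exp(\sum_jw(v_j)^2/12)$, together with $e^x\le1+2x$ on $[0,1]$, shows that the second condition fails with probability at most $\exp(-\Lambda/48+\frac m6\int w^2dF)$. So for every fixed tuple, the mean over the $v$'s of $|\rho|^{m-p}\mathbf 1\{\text{not resonant}\}$ is at most $e^{L-\Lambda/48}$.

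Integrate over tuples, sum over $\sigma$, and apply Markov's inequality. Except with probability $\zeta$, for every $\sigma$,
$$2^p\int_{G_0^p}|\rho|^{m-p}\,\mathbf 1\{\text{not resonant}\}\,dF^p\le4^pe^{5L-\Lambda/48}\le e^{-3L^2}\le m^{-p/2}.\tag{14}$$
From now on, fix $u$'s and $v$'s for which the conclusions of Steps 1 and 2 hold.

*Step 3: A partition of $G$.* Let $E_k$ be the set of points of $G$ at level $k$. For $k\ge1$, average over the $2^{k-1}$ integers $r\in[0,r_{k-1}]$. By (11) and (13), one of them, denoted $r(k)$, satisfies
$$\int_{G^2}\bar\lambda_k(x)\,\Gamma_{r(k)}(x,z)^2\,dF(x)\,dF(z)\le160L^2/m.$$
Put $r(0)=0$ and
$$W_k(x,z)=\sqrt{\Lambda/m}+6\sqrt{\Lambda\bar\lambda_k(x)}\;\Gamma_{r(k)}(x,z)+2\sqrt{\Delta_k(z,x)}.$$
For $z\in E_k$ with $k\le K$, the right side of (12) is at most $2\Lambda+8L$. Hence $\int_{E_k^2}W_k^2dF^2=O(L^4/m)$ for every $k\le K+1$. Also $W_k\le8\sqrt\Lambda$. Lemma 3 therefore applies to $W_k$ on $E_k$, with $\eta$ an absolute multiple of $L^2/\sqrt m$.

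Subdivide each resulting set according to the integer part of $\log_2(1+\tau_{r(k)})$. This partitions $G$ into $O((\ln\ell)^3)$ *cells*. On each cell the level $k$ is constant, inequality (9) holds for $W_k$, and $1+\tau_{r(k)}$ varies by at most a factor of 2.

*Step 4: A pointwise bound.* We claim that every resonant tuple contained in a cell of level $k$ satisfies, for each $a$,
$$\big|M(z_a)^{[\sigma_a]}e^{\mathrm iw_{-a}(z_a)}-\rho\big|\le\sum_{a'\ne a}W_k(z_a,z_{a'}).\tag{15}$$

First let $k\le K$. By (5), $M(z_a)^{[\sigma_a]}e^{\mathrm iw_{-a}(z_a)}$ is the average over $0\le j<m$ of $e^{\mathrm i\vartheta_j}$, where
$$\vartheta_j=\omega\sum_{a'=1}^p\sigma_{a'}h_{r_k,j}(z_{a'},z_a)+\omega\sum_{a'\ne a}\sigma_{a'}R_{k,j}(z_{a'},z_a).$$
Ridge regression is linear in its responses, so the first term is the prediction at $z_a$ from the responses $w(v_1),\dots,w(v_j)$. By Lemma 1(c) and resonance, its absolute value is at most $\sqrt{\Lambda\lambda}$, where $\lambda=\lambda_{k,j}(z_a)$. It follows that
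$$|e^{\mathrm i\vartheta_j}-1|\le2\wedge|\vartheta_j|\le\sqrt{\Lambda(1\wedge\lambda)}+2\sum_{a'\ne a}\sqrt{1\wedge\frac{\omega^2R_{k,j}(z_{a'},z_a)^2}{1+\lambda}}.$$
Indeed, if $\lambda\ge1$, the first term on the right exceeds 2. If $\lambda<1$, use $1+\lambda\le4$ and the subadditivity of $x\mapsto2\wedge x$. Averaging over $j$ and applying Jensen's inequality gives
$$\big|M(z_a)^{[\sigma_a]}e^{\mathrm iw_{-a}(z_a)}-1\big|\le\sqrt{\Lambda\bar\lambda_k(z_a)}+2\sum_{a'\ne a}\sqrt{\Delta_k(z_{a'},z_a)}.\tag{16}$$
This also holds for $k=K+1$, since $\sqrt\Lambda\ge2$. Moreover, $|1-\rho|\le\int|w|\,dF\le\sqrt{\Lambda/m}$. As $\bar\lambda_0=0$, this proves (15) for $k=0$.

For $k\ge1$, write $r=r(k)$. Minimality of the level gives $\omega^2\tau_r(z_a)\ge\omega^2\tau_{r_{k-1}}(z_a)>\Lambda$. In particular, $\tau_r(z_a)\ge1$. By resonance, the vector $\mathbf w=\omega\sum_{a'}\sigma_{a'}\xi(z_{a'})$ has norm at most $\sqrt\Lambda/2$. Since $Q_r\preceq I$,
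$$|\xi(z_a)^TQ_r\mathbf w|\le\tfrac12\sqrt{\Lambda\tau_r(z_a)}\le\tfrac12\omega\tau_r(z_a).$$
The term $a'=a$ of $\xi(z_a)^TQ_r\mathbf w$ has absolute value $\omega\tau_r(z_a)$, so the other terms must cancel at least half of it:
$$\sum_{a'\ne a}|\xi(z_a)^TQ_r\xi(z_{a'})|\ge\frac{\tau_r(z_a)}2\ge\frac{1+\tau_r(z_a)}4.$$
Because $1+\tau_r(z_{a'})\le2(1+\tau_r(z_a))$ on the cell, we obtain $\sum_{a'\ne a}\Gamma_r(z_a,z_{a'})\ge1/(4\sqrt2)\ge1/6$. Together with (16) and the bound on $|1-\rho|$, this proves (15).

*Step 5: Moments.* For a cell $B$, define
$$U_j=\mathbf 1_B(y_j)M(y_j)e^{\mathrm i\omega(T(y_j)-h(y_j,y_j))}-\int_Be^{\mathrm i\omega T}dF.$$
These variables are exchangeable, and $|U_j|\le2$. For every $\sigma$,
$$\mathbb E\prod_{a=1}^pU_a^{[\sigma_a]}=\int_{B^p}\rho^{m-p}\prod_{a=1}^pe^{\mathrm i\sigma_a\omega A(z_a)}\Big(M(z_a)^{[\sigma_a]}e^{\mathrm iw_{-a}(z_a)}-\rho\Big)dF^p.\tag{17}$$
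To verify this, expand the left side, and let $I$ be the set of indices at which the first term of $U_a$ is chosen. Put $z_a=y_a$ for $a\in I$, and let $z_a$ be the integration variable of $U_a$ otherwise. Group the phases by the second argument of $h$. Each $y_a$ with $a\in I$ contributes $e^{\mathrm iw_{-a}(z_a)}$. Each of the other $m-|I|$ observations is independent of the $z$'s and contributes $e^{\mathrm iw(y_j)}$, which has mean $\rho$. Summing over $I$ with signs $(-1)^{p-|I|}$ gives (17).

Apply (14) to the nonresonant tuples, and (15) and (9) to the resonant ones. The modulus of (17) is then at most $m^{-p/2}+(2p\eta)^p$. The same bound holds for $|\mathbb E\prod_a\operatorname{Re}U_a|$ and $|\mathbb E\prod_a\operatorname{Im}U_a|$, since each of these expectations is an average of the quantities (17) with coefficients of modulus 1.

By Lemma 2, the real and imaginary parts of $\frac1m\sum_jU_j$ have $p$th moments at most $(O(p\eta))^p$. Markov's inequality gives $|\frac1m\sum_jU_j|=O(p\eta)=O(L^3/\sqrt m)$, except with probability $2e^{-p}\le2\zeta$.

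Finally, sum over the $O((\ln\ell)^3)$ cells. The complement of $G$ contributes at most $F(G^c)+\frac1m|\{j:y_j\notin G\}|$ to (10). By Lemma 1(a), this is $O(\sqrt{L/m})$ except with probability $\zeta$. □

**Proof of Theorem 1:** The bound on $b_t$ follows from its definition, since $m\ge\ell/7$, and $N\ge\ell/(24L)$ unless $N=0$, in which case $\ell<12L$. Inequality (8) is trivial if $\varepsilon\ge1$. Taking $C$ large, we may therefore assume that $\ell/L^6$ exceeds a large absolute constant. Then $N\ge1$, $p\le m/2$, and $\beta,\gamma_t\le1/2$.

Let $\mu(z)=\int s(z,x)dF(x)$, and define
$$G_0=\{z:\|\hat\mu(z)-\mu(z)\|\le4\sqrt{L/m}\},\qquad G_1=\{z\in G_0:\|\bar s(z)-\mu(z)\|\le4\sqrt{L/\ell}\}.$$
By Lemma 1(a), Fubini's theorem, and Markov's inequality, $F(G_1)\ge1-1/\ell$ except with probability $2\ell\zeta$.

Both $h$ and $G_0$ depend only on $\mathcal A$, and $|\int h(z,x)dF(x)|\le2\sqrt{L/m}$ on $G_0$. Condition on any $\mathcal A$ with $F(G_0)\ge1-1/\ell$, and apply Lemma 4 to (3) at each frequency $\omega=2q/\ell\le1/p$. The total failure probability is $O(\zeta\ell^2\ln\ell)$, which is at most $\delta$. Outside the failure event, $F(G_1)\ge1-1/\ell$ and
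$$\max_{1\le q\le N}|\hat\chi_q-\chi_q|=O\big(L^3(\ln\ell)^3/\sqrt\ell\big).\tag{18}$$
The rest of the argument is deterministic.

We first compare $D$ with $\tilde D$. Fix $z\in G_1$, so that $\|\bar s(z)-\hat\mu(z)\|\le\nu$. Put $d=1-D(z)$ and $\tilde d=1-\tilde D(z)$. Both are within $\nu$ of $\|\hat\mu(z)\|$, so $0\le d-\tilde d\le2\nu$. If $d\ge2\nu$, then $\hat\mu(z)\ne0$ and $\tilde d\ge0$. In that case $d^2-\tilde d^2$ is the squared norm of the component of $\bar s(z)$ orthogonal to $\hat\mu(z)$. It is at most $\nu^2$, so $d-\tilde d\le\nu^2/d$. Whether or not $d\ge2\nu$, we get $d-\tilde d\le6\nu^2/(d+\nu)$. Hence
$$z\in G_1\ \text{ and }\ D(z)\le t\quad\Longrightarrow\quad\tilde D(z)\le t+\gamma_t.\tag{19}$$

Next let $Z$ be standard normal. The Fourier series of the square wave gives
$$\psi(x):=\Pr\Big[\sin\Big(x+\frac{\sqrt{2L}}NZ\Big)>0\Big]=\frac12+\frac2\pi\sum_{q\ge1,\ q\text{ odd}}\frac{e^{-Lq^2/N^2}}q\sin qx.$$
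The Gaussian shift has absolute value at least $\beta$ with probability at most $2e^{-L}\le2/\ell$. Since $2+\beta<\pi$, we have $\psi\ge1-2/\ell$ on $[\beta,2]$ and $\psi\le2/\ell$ on $[-2,-\beta]$.

Put $t'=t+\beta+\gamma_t$, so that $|t'-\tilde D|\le2$. From (19) and $\tilde D\ge D$,
$$P_{FA}(t)-\frac3\ell\le\int\psi(t'-\tilde D)\,dF\le P_{FA}(t+b_t)+\frac2\ell.\tag{20}$$
The terms of $\psi$ with $q>N$ total at most $\int_1^\infty e^{-Lx^2}dx/x\le1/\ell$. Also $\int\sin(q(t'-\tilde D))\,dF=\operatorname{Im}[e^{\mathrm iqt'}\overline{\chi_q}]$. By (18) and $\sum_{q\le N}1/q\le1+\ln\ell$, the integral in (20) differs from (7) by $O(L^3(\ln\ell)^4/\sqrt\ell)$, uniformly in $t$. Clipping (7) to $[0,1]$ cannot increase this difference, and (8) follows. □

**Proof of Theorem 2:** We use distributions on standard basis vectors $e_k$. For a Gaussian kernel, the inner products between differences $\phi(e_k)-\phi(e_{k'})$ are a common positive multiple of those for the linear kernel. The depths are thus the same, and it suffices to treat the linear kernel. Let $\ell_k$ be the number of occurrences of $e_k$ in $\mathcal X$.

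(a) Let $F$ be uniform on $e_1,\dots,e_J$, where $J=\lfloor c_1(\ell b^2)^{-1/3}\rfloor$. We first fix a small constant $c_1$ and then take $c$ small, which makes $J$ as large as needed. Note that $J\le c_1\ell^{1/3}$. Put $Z_k=\ell_k-\ell/J$ and $t=1-\sqrt{(1-1/J)/2}$. Since $s(e_k,e_{k'})=(e_{k'}-e_k)/\sqrt2$,
$$(1-D(e_k))^2=(1-t)^2-\frac{Z_k}\ell+\frac{\|Z\|^2}{2\ell^2}.\tag{21}$$
Each $\ell_k$ is binomial with variance $\varsigma^2\in[\ell/(2J),\ell/J]$. Its point probabilities are $O(1/\varsigma)$. Also $\mathbb EZ_k^4\le4\varsigma^4$, so Hölder's inequality gives $\mathbb E|Z_k|\ge\varsigma/2$. Each of the following events has probability at least $0.9$.

- $\|Z\|^2\le10\ell$. This follows from Markov's inequality.
- No $Z_k$ lies in $(0,9\ell b]$. The failure probability is $O(J\ell b/\varsigma)=O(c_1^{3/2})$.
- $\frac1{2\ell}\sum_k|Z_k|\ge\frac1{12}\sqrt{J/\ell}$. The mean of the left side is at least twice the right side, and McDiarmid's inequality with $d=1/\ell$ bounds the failure probability by $e^{-J/72}$.

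Suppose all three hold. If $Z_k\le0$, then (21) gives $D(e_k)\le t$. If $Z_k>0$, then $(1-D(e_k))^2<(1-t)^2-4b$, so $D(e_k)>t+2b$. As $D_j\ge D(x_j)-1/\ell$, every training observation at such a point has depth above $t+b$. Therefore
$$P_{FA}(t)-\hat P_{FA}(t+b)\ge\sum_{k:Z_k\le0}\Big(\frac1J-\frac{\ell_k}\ell\Big)=\frac1{2\ell}\sum_k|Z_k|\ge c(\ell^2b)^{-1/3}.$$

(b) Put mass $\varrho$ at $e_1$ and $1-\varrho$ at $e_2$, where $\varrho\in\{\frac14,\frac14+3c/\sqrt\ell\}$. Then $D(e_k)=\ell_k/\ell$. For small $c$, we have $\ell_1<3\ell/8$ with probability at least $0.95$, and in that case $P_{FA}(1/2)=P_{FA}(5/8)=\varrho$.

The Kullback–Leibler divergence of the second sample law from the first is at most $48c^2$. By Pinsker's inequality, their total variation distance is at most $0.1$ for small $c$. The two intervals $[\varrho-c/\sqrt\ell,\varrho+c/\sqrt\ell]$ are disjoint. So under one of the two laws, the statistic falls in the correct interval with probability at most $0.55$. Under that law it misses the interval in the theorem with probability at least $0.4$. □
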